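\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{\bf Efficiency Limits of Scalar-Parameterized Mechanisms\\ For Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a market in which $n$ suppliers and consumers, with convex costs and concave utilities, trade a divisible product by submitting one real number each. We ask what fraction of the optimal gains from trade can be guaranteed at pure Nash equilibria when participation is voluntary and there is no deficit. The pricing rule is unrestricted. If the equilibrium bids and outcome vary continuously with the market, no deterministic mechanism guarantees any positive fraction. Among mechanisms given by finite formulas (more generally, definable in an o-minimal structure), the supremum of the possible guarantees is exactly $1-1/(n-1)$ for every $n\geq4$. The upper bound holds for the best equilibrium and for finite public lotteries over mechanisms. A deterministic, discontinuous mechanism comes arbitrarily close to it at every equilibrium. Finally, a simple uniform-price mechanism in which a randomly drawn trader names the price guarantees $1-2/n$ in expectation.
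\end{abstract}

\section{Introduction}

A platform that clears trades in electricity or bandwidth cannot ask each participant for a full cost or utility function. A common remedy is to let each participant choose a curve from a one-parameter family. When only one side of the market bids, the cost of this simplification is well understood. The proportional mechanism of \citet{Kelly} retains $3/4$ of the optimal welfare \citep{JT04}, which is best possible within a class of uniform-price mechanisms \citep{JT09}. Analogous bounds for suppliers facing inelastic demand are given by \citet{JT11} and \citet{Xu}. \citet{NAB} asked which mechanism should be used when both sides bid. We take up the quantitative form of their question: \emph{What fraction of the gains from trade can a self-financing mechanism guarantee when every trader submits one number?}

Existing answers concern particular mechanisms or families of mechanisms. \citet{NAB} show that their mechanism has a unique Nash equilibrium, and compare its welfare to a fraction of the optimal utility less a multiple of the optimal cost. Such a difference can be negative, so it does not bound the welfare ratio. \citet{KV} obtain a tight ratio of about $0.5887$ for two-sided proportional allocation under restrictions on the shape of marginal costs, convexity among them. The bounds of \citet{KW} for a pricing game also depend on the cost functions. Scalar versions of the Vickrey--Clarke--Groves mechanism have efficient equilibria \citep{YH,JT09}, but payments of this type need a subsidy in a two-sided market.

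The theory of message spaces, begun by \citet{MR} among others, treats exact efficiency. The closest result to ours is due to \citet{RR}. Under smoothness assumptions, they show that Nash implementation of competitive allocations needs more than one number per trader and product; with one product and at least three traders, one extra number suffices. Their theorem does not say whether doing without that number costs a negligible part of the welfare or all of it. A separate literature measures the loss caused by private information, from \citet{MS} to \citet{DMSW} and \citet{Liu}. In our setting the traders know one another's valuations, and the loss is due to the bid format.

We show that the answer depends sharply on what is required of the mechanism. Section~\ref{sec:model} presents the model. In Section~\ref{sec:stable} we prove that a deterministic scalar mechanism whose equilibrium varies continuously with the market has no positive guarantee, whatever its pricing rule and however many traders there are. In Section~\ref{sec:lottery} we show that a public lottery removes this obstacle: drawing one of the $n$ traders to name the price guarantees $1-2/n$ in expectation. Section~\ref{sec:optimal} contains the main result. For $n\ge4$, the supremum of the guarantees of scalar mechanisms given by finite formulas is exactly $1-1/(n-1)$. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

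\emph{Notation:} For a vector $\theta$, we write $\theta^{-i}$ for $\theta$ without its $i$th entry. The norm $\|\cdot\|$ is the maximum norm, $a^+=\max\{a,0\}$, and $\mathrm{cl}\,A$ is the closure of $A$. The symbol $1_{i=j}$ equals one if $i=j$ and zero otherwise.

\section{The Market Model}\label{sec:model}

There are $M\ge1$ consumers, numbered $1,\dots,M$, and $N\ge 1$ suppliers, numbered $M+1,\dots,n$, where $n=M+N$. Put $\sigma_i=1$ for a consumer and $\sigma_i=-1$ for a supplier. Trader $i$ makes a net purchase $x_i\in X_i$, which she values at $V_i(x_i)$. The feasible allocations form the set
\[
\X:=\Big\{x\in X_1\times\dots\times X_n:\ \sum_i x_i=0\Big\}.
\]

\textbf{Assumption 1.} There is $c>0$ such that each $X_i\subseteq[-1,1]$ is a compact interval containing $0$ and $\sigma_ic$. Every point of $X_i$ occurs in some feasible allocation.

\textbf{Assumption 2.} Each $V_i$ is concave, strictly increasing and continuously differentiable on $X_i$, with $V_i(0)=0$.

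Both assumptions are in force throughout. The bound $[-1,1]$ is a choice of units, and the last part of Assumption 1 only discards quantities that can never be traded. The sets $X_i$ are fixed and known to the market manager. A \emph{market} is a profile $(V_1,\dots,V_n)$, which the manager does not know. Its welfare, or gains from trade, and its optimal welfare are
\[
W(x):=\sum_iV_i(x_i),\qquad W^*:=\max_{x\in\X}W(x).
\]

We say that trade is \emph{one-way} if consumers can only buy and suppliers can only sell. The model of \citet{NAB} without inelastic demand is of this kind, with $V_i(d)=U_i(d)$ for consumers and $V_i(-s)=-C_i(s)$ for suppliers. General intervals also cover prosumers. They cover inelastic demand as well, if it is served under a prior contract and all quantities and values are measured from that baseline.

Let $B_i(p):=\max_{z\in X_i}\{V_i(z)-pz\}$ be the surplus of a price-taker. By Lagrangian duality, every market has a \emph{competitive equilibrium} $(p^*,x^*)$: an allocation $x^*\in\X$ and a price at which each $x_i^*$ attains $B_i(p^*)$. It satisfies $W^*=W(x^*)=\sum_iB_i(p^*)$.

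A \emph{scalar mechanism} consists of bid sets $\Theta_i\subseteq\R$, an allocation rule $x:\Theta\to\R^n$ and a payment rule $t:\Theta\to\R^n$, where $\Theta=\prod_i\Theta_i$. Bids are simultaneous, and the payoff of trader $i$ is
\[
\pi_i(\theta):=V_i(x_i(\theta))-t_i(\theta).
\]
A profile $\theta$ is a (pure) \emph{Nash equilibrium} if $x(\theta)\in\X$ and no trader $i$ gains from a change of bid that leaves her quantity in $X_i$. This wording lets our negative results cover rules that are infeasible away from equilibrium. The mechanisms we construct are always feasible.

An equilibrium is \emph{viable} if $\pi_i(\theta)\ge0$ for all $i$ and $\sum_it_i(\theta)\geq0$. Our negative results need less. For $\gamma\ge0$, call $\theta$ a \emph{$\gamma$-viable equilibrium} if $x(\theta)\in\X$, no change of bid as above gains more than $\gamma W^*$, and every payoff and the total payment are at least $-\gamma W^*$.

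A mechanism \emph{guarantees} the ratio $\rho$ if, in every market, it has a Nash equilibrium, and every Nash equilibrium is viable and has welfare at least $\rho W^*$. A \emph{lottery} draws one of finitely many mechanisms and announces it before bidding. It guarantees $\rho$ if, in every market, each of its mechanisms has Nash equilibria, all of them are viable, and the expected welfare is at least $\rho W^*$ whichever equilibria are played.

Our negative results use only quadratic valuations. Let
\[
\varphi(u):=2u-u^2,\qquad O:=\Big\{x:\ \sum_ix_i=0,\ \ 0<\sigma_ix_i<c\text{ for all }i\Big\}\subseteq\X .
\]
Denote by $\Q$ the family of markets that satisfy Assumption 2 and have the form
\begin{equation}\label{eq:quad}
V_i(z)=pz+w_i\,\varphi(z/\bar x_i),\qquad p\in[1,3],\quad \bar x\in O,\quad w_i>0 .
\end{equation}
Here $(p,\bar x)$ is the competitive equilibrium, $w_i$ is the competitive surplus of trader $i$, and $W^*=\sum_iw_i$. The range $[1,3]$ is chosen for convenience.

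\section{Stable Mechanisms}\label{sec:stable}

A real number can encode a vector in its digits. Hence a limit on scalar bids requires some regularity, either of the equilibrium or of the rules. We begin with the first kind.

A choice of one equilibrium in each market of $\Q$ is \emph{continuous} if the bids, the allocation and the payments are continuous functions of $(p,\bar x,w)$. A mechanism is \emph{stable} if it admits a continuous choice of viable equilibria. The condition is in the spirit of the threads of \citet{MR}. It is what one typically obtains when a unique equilibrium is read off from a strictly concave program, as in \citet{NAB}.

We first measure how far a bid profile is from being competitive. For $\theta$ with $x(\theta)\in O$, let $P(\theta):=t_1(\theta)/x_1(\theta)$ be the average price paid by consumer 1. Define
\begin{align*}
r_i(\theta)&:=\sup\big\{P(\theta)\,x_i(\theta_i',\theta^{-i})-t_i(\theta_i',\theta^{-i}):\ \theta_i'\in\Theta_i,\ x_i(\theta_i',\theta^{-i})\in X_i\big\},\\
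e(\theta)&:=\min\Big\{1,\ \max_i\max\big\{|t_i(\theta)-P(\theta)x_i(\theta)|,\ r_i(\theta)\big\}\Big\}.
\end{align*}
Thus $e(\theta)=0$ means that everyone trades at the price $P(\theta)$ and nobody can obtain better terms.

\begin{lemma}\label{lem:defect}
Consider any scalar mechanism.
\begin{enumerate}
\item[(a)] Fix $\gamma\ge0$, $\underline{x}>0$ and a compact set $A\subset O$. There is a constant $C$ with the following property. If $\theta$ is a $\gamma$-viable equilibrium of a market in $\Q$ with $\bar x\in A$, and if $x(\theta)\in O$ and $x_1(\theta)\ge\underline x$, then $|P(\theta)-p|\le CW^*$ and $e(\theta)\le CW^*$.
\item[(b)] If $e$ is defined and equal to zero on an open subset of $\R^n$, then $P$ takes at most countably many values on that subset.
\end{enumerate}
\end{lemma}

Part (a) says that when margins are thin, every pricing rule must look like a uniform price. Part (b) is a derivative-free form of an observation behind the theorem of \citet{RR}: an active trader cannot move the price within the set of competitive profiles. Together they lead to the following result.

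\begin{theorem}\label{thm:stable}
Let $n\ge2$ and $\gamma\geq0$. Consider any scalar mechanism and any continuous choice of $\gamma$-viable equilibria on $\Q$. For every $\delta>0$ there is a market in $\Q$ whose chosen equilibrium has welfare less than $\delta W^*$. In particular, no stable scalar mechanism guarantees a positive ratio.
\end{theorem}

Theorem~\ref{thm:stable} assumes neither a uniform price, nor symmetry, nor concavity of payoffs. No better choice of supply and demand curves can therefore produce a welfare ratio while the equilibrium stays continuous. A subsidy does not help either, as long as it is bounded by a fixed multiple of $W^*$. Results such as those of \citet{KV} must restrict the valuations. In the markets used in the proof, marginal costs are bounded away from zero and the gains from trade are small relative to turnover.

\section{A Randomly Drawn Price Setter}\label{sec:lottery}

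Our positive results rest on a version of the trade reduction of \citet{McAfee} for divisible goods.

\begin{lemma}\label{lem:forest}
Let $(p^*,x^*)$ be a competitive equilibrium. Then $x^*$ is a sum of bilateral trades, each from a net seller to a net buyer, whose pairs form a forest on the set of traders. If a random set of these trades is cancelled, and each trade is cancelled with probability at most $\beta$, then the remaining allocation is feasible and has expected welfare at least $(1-\beta)W^*$.
\end{lemma}

For a trader $k$, define the mechanism $\Gamma_k$ as follows. All bid sets are $\R$. Trader $k$ names a price $\theta_k$ and does not trade. Every other trader names a quantity $\theta_i$. The manager sets
\begin{equation}\label{eq:setter}
x_k=0,\qquad x_i=[\theta_i-\nu]_{X_i}\ \ (i\neq k),\qquad t_i=\theta_kx_i ,
\end{equation}
where $[\,\cdot\,]_{X_i}$ is the nearest point of $X_i$ and $\nu$ clears the market. Equivalently, $x$ is the Euclidean projection of $\theta$ onto $\X_k:=\{x\in\X:x_k=0\}$. The mechanism is continuous, and at every profile it is feasible, charges a uniform price and balances the budget. The price setter recalls the fictitious player of \citet{AD}. Excluding a random participant to balance the budget is an idea used by \citet{Faltings}.

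\begin{theorem}\label{thm:lottery}
Each $\Gamma_k$ is stable, and the following statements hold.
\begin{enumerate}
\item[(a)] Drawing $k$ uniformly from all traders guarantees $1-2/n$.
\item[(b)] Suppose trade is one-way and $1\le K\le\max\{M,N\}$. Drawing $k$ uniformly from $K$ traders on the same side guarantees $1-1/K$. No lottery over $K$ stable scalar mechanisms guarantees more.
\end{enumerate}
\end{theorem}

For example, with one-way trade and $n\geq3$, a single coin flip raises the best guarantee of stable mechanisms from $0$ to $1/2$. No condition on pivotal suppliers is needed. Note, however, that the price setter is indifferent among her bids, so these equilibria are not strict.

\section{The Optimal Efficiency Loss}\label{sec:optimal}

We now drop continuity and ask only that the rules can be written down. A mechanism is \emph{tame} if its bid sets and the graphs of $x$ and $t$ are definable in an o-minimal expansion of the real field, which we fix once and for all (see \citealp{vdD}). Every such structure contains the semialgebraic sets. By the theorem of \citet{Wilkie}, one may take a structure that covers every rule described by finitely many arithmetic operations, powers, exponentials, logarithms, comparisons and quantifiers over real numbers. Such a rule may solve clearing equations and optimization problems, distinguish cases, and be discontinuous. Put
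\[
\rho_n:=1-\frac1{n-1}.
\]

\begin{theorem}\label{thm:upper}
Let $n\geq2$, $\gamma\ge0$ and $\delta>0$. For every finite collection of tame scalar mechanisms, there is a market in $\Q$ in which every $\gamma$-viable equilibrium of every one of them has welfare less than $(\rho_n+\delta)W^*$.
\end{theorem}

The feasible allocations form a set of dimension $n-1$. The proof shows that, as margins vanish at a generic price, the equilibrium allocations approach a set of dimension at most $n-2$. A definable set of that dimension cannot track $n-1$ trades of very different sizes, even to within large constant factors. If these trades are equally valuable, nearly the whole value of one of them is lost.

The next theorem shows that nothing more need be lost, even at the worst equilibrium and without a lottery.

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $\varepsilon>0$. There is a deterministic semialgebraic scalar mechanism that guarantees $\rho_n-\varepsilon$. It is feasible and runs no deficit at every bid profile. Whatever the others bid, each trader has a bid that gives her no trade and a nonnegative payoff. The welfare bound also holds in expectation at every finitely supported coarse correlated equilibrium.
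\end{theorem}

\begin{corollary}\label{cor:main}
For $n\ge4$, the supremum of the ratios guaranteed by tame scalar mechanisms is $1-1/(n-1)$, with or without lotteries. If trade is one-way and lotteries are allowed, the same holds for $n=2,3$.
\end{corollary}

The corollary combines Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} or, for $n\le3$, with Theorem~\ref{thm:lottery}(b). It shows that the loss $2/n$ of the simple lottery is less than twice the optimal loss. If trade is one-way and one side has a single trader, the lottery of Theorem~\ref{thm:lottery}(b) with $K=n-1$ is exactly optimal among lotteries over tame mechanisms.

The mechanism of Theorem~\ref{thm:lower} follows the pattern of proposals and objections of \citet{Maskin}, with budget sets as certificates as in \citet{Segal}. The difficulty is to fit a certificate into $n$ numbers. It consists of a price, a scale for the welfare and $n-2$ quantities, which already makes $n$ numbers. Yet the price and the scale must each be announced twice, so that no trader sets her own terms. We let the two announcements of each differ slightly and use the two discrepancies to carry two of the quantities.

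The purpose of this mechanism is to show that Theorem~\ref{thm:upper} is tight. It is not a practical design. It attaches one of finitely many labels to each bid by dividing the real line into intervals, its equilibrium prices are only approximately uniform, and it allows unbounded claims away from equilibrium.

\section{Illustrative Examples}\label{sec:examples}

Take the model of \citet{NAB}, in their units, with $M=N\ge2$, unit capacities and no inelastic demand. For $0<\varepsilon<1/(8N)$, let
\[
U_i(d)=d+\varepsilon\varphi(2d),\qquad C_i(s)=s-\varepsilon\varphi(2s).
\]
At the optimum everyone trades $1/2$, and $W^*=2N\varepsilon$. At the equilibrium of their mechanism everyone trades a quantity $q\in(0,1/2)$ that satisfies
\[
\Big(1-\frac qN\Big)(1+\kappa)=\Big(1+\frac q{N-1}\Big)(1-\kappa),\qquad \kappa:=4\varepsilon(1-2q).
\]
It follows that $q\le N\kappa\le4N\varepsilon$, so the welfare ratio is $\varphi(2q)\le16N\varepsilon$.

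Under $\Gamma_k$, the remaining traders share a total volume $v$ equally on each side, with welfare $\varepsilon\big(8v-4v^2/N-4v^2/(N-1)\big)$. The equilibrium volume maximizes this expression, and the resulting ratio is $(2N-2)/(2N-1)$ for every $\varepsilon$. With $N=5$ and $\varepsilon=10^{-3}$, the first mechanism retains at most $8\%$ of the gains from trade, while the second retains $8/9$ of them.

The lottery performs worst when the gains are concentrated. Keep $M=N$, and suppose that only one consumer and one supplier can trade profitably. Drawing $k$ uniformly then yields exactly $1-2/n$, since all gains are lost when either of them is drawn. The mechanism of Theorem~\ref{thm:lower} avoids this by letting the bids determine which trade is cancelled.

\section{Conclusion}\label{sec:conclusion}

We determined what one number per trader can achieve at pure Nash equilibria in a two-sided market for one product, under voluntary participation and without a deficit. Stable deterministic mechanisms guarantee nothing. Tame mechanisms can guarantee any ratio below $1-1/(n-1)$ when $n\ge4$, and none above it. A random price setter comes within a factor of two of the optimal loss. We do not know whether lotteries over mechanisms that are both tame and stable can approach $1-1/(n-1)$ when each side has several traders. The deterministic case $n=3$ also remains open, as does the corresponding question for several products.

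\appendix

\section{Proof of Lemma \ref{lem:defect}.}

(a) Let $\Phi$ bound $|\varphi(z/\bar x_i)|$ over all $i$, $z\in X_i$ and $\bar x\in A$. Then $|V_i(z)-pz|\le\Phi W^*$ on $X_i$. Put $b_i:=px_i(\theta)-t_i(\theta)$. The participation and budget conditions give
\[
b_i\ge-(\Phi+\gamma)W^*,\qquad \sum_ib_i=-\sum_it_i(\theta)\le\gamma W^* .
\]
Hence $|b_i|\le n(\Phi+\gamma)W^*$. If a change of bid gives trader $i$ a quantity $x_i'\in X_i$ for a payment $t_i'$, the equilibrium condition gives $px_i'-t_i'\le b_i+(2\Phi+\gamma)W^*$. Finally,
\[
|P(\theta)-p|=|b_1|/x_1(\theta)\le n(\Phi+\gamma)W^*/\underline x .
\]
All quantities involved lie in $[-1,1]$, so replacing $p$ by $P(\theta)$ changes $b_i$ and $px_i'-t_i'$ by at most this amount. The claim follows.

(b) Let $\theta$ and $\theta'$ lie in the open set and differ only in coordinate $i$. Since $t_i(\theta')=P(\theta')x_i(\theta')$ and $r_i(\theta)\le0$, we have $(P(\theta)-P(\theta'))\,x_i(\theta')\le0$. In the same way, $(P(\theta')-P(\theta))\,x_i(\theta)\le0$. Both $x_i(\theta)$ and $x_i(\theta')$ are nonzero with sign $\sigma_i$, so $P(\theta)=P(\theta')$. Thus $P$ is constant on every open box in the set, and countably many such boxes cover it. \hfill$\square$

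\section{Proof of Theorem \ref{thm:stable}.}

We record two elementary facts that are also used in Appendix~\ref{app:upper}. First, $\varphi\le1$, and for $\delta\in(0,1)$,
\begin{equation}\label{eq:phi}
\varphi(u)\ge\delta\quad\Longrightarrow\quad \delta/2\le u\le2 .
\end{equation}
Second, for $q\in(0,\infty)^{n-1}$ put $\chi(q):=(\sigma_1q_1,\dots,\sigma_{n-1}q_{n-1},-\sum_{i<n}\sigma_iq_i)$. Since $\sigma_1=1$ and $\sigma_n=-1$,
\begin{equation}\label{eq:chi}
q_2+\dots+q_{n-1}<q_1<c/2\quad\Longrightarrow\quad\chi(q)\in O .
\end{equation}

We use the Brouwer degree and its product formula \citep[Theorem 5.1]{Deimling}. Let $D\subset\R^m$ be a compact convex set with nonempty interior, and let $F:D\to\R^m$ and $G:\R^m\to\R^m$ be continuous with $0\notin G(F(\partial D))$. Then
\begin{equation}\label{eq:product}
\deg(G\circ F,D,0)=\sum_E\deg(F,D,E)\,\deg(G,E,0).
\end{equation}
The sum runs over the bounded components $E$ of $\R^m\setminus F(\partial D)$ and has finitely many nonzero terms. Here $\deg(F,D,E)$ is the common degree of $F$ at the points of $E$.

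Suppose, for a contradiction, that for some $\delta\in(0,1)$ every chosen equilibrium has welfare at least $2\delta W^*$.

{\bf Step 1. A Family of Markets.}
Let $\ell:=\log(2/\delta)$. For $v\in[-2,2]^n$ put
\[
p(v):=2+v_n/2,\qquad \bar x(v):=\chi\big(q_1^0\exp(\ell v_1),\dots,q_{n-1}^0\exp(\ell v_{n-1})\big).
\]
By \eqref{eq:chi}, we can choose $q^0_1>0$ small, and the other $q_i^0>0$ much smaller, so that $2\bar x(v)\in O$ for all $v$. For $x\in\X$ write $\varphi_i:=\varphi(x_i/\bar x_i(v))$. With $\tau:=\delta/\log n$, define
\[
\omega_i(v,x):=\frac{\exp(-\varphi_i/\tau)}{\sum_j\exp(-\varphi_j/\tau)} .
\]
These weights concentrate on the worst-served traders:
\begin{equation}\label{eq:softmin}
\sum_i\omega_i\varphi_i=-\tau\log\sum_j\exp(-\varphi_j/\tau)-\tau\sum_i\omega_i\log\omega_i\le\min_i\varphi_i+\delta .
\end{equation}
By compactness, there is $\alpha_0\in(0,1/n)$ with $\omega_i(v,x)>\alpha_0$ for all $i,v,x$. Let
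\[
\Delta:=\Big\{\alpha\in\R^n:\ \sum_i\alpha_i=1,\ \alpha_i\ge\alpha_0\Big\},\qquad D:=[-2,2]^n\times\Delta .
\]
For a small $\varepsilon_0>0$, all $\varepsilon\in(0,\varepsilon_0]$ and all $(v,\alpha)\in D$, the parameters $(p(v),\bar x(v),\varepsilon\alpha)$ give strictly increasing valuations. They therefore define a market in $\Q$, with $W^*=\varepsilon$. Let $\theta_\varepsilon(v,\alpha)$ be its chosen equilibrium, and put
\[
F_\varepsilon(v,\alpha):=\Big(\theta_\varepsilon(v,\alpha),\ \alpha-\omega\big(v,x(\theta_\varepsilon(v,\alpha))\big)\Big).
\]
This map is jointly continuous in $(\varepsilon,v,\alpha)$. It takes values in $\R^n\times T$, where $T:=\{u\in\R^n:\sum_iu_i=0\}$. We regard $D$ as a subset of the same $(2n-1)$-dimensional space by translating the center $\bar\alpha$ of $\Delta$ to the origin. Call $(\varepsilon,v,\alpha)$ \emph{adverse} if the second component of $F_\varepsilon(v,\alpha)$ vanishes. In that case $\alpha$ lies in the relative interior of $\Delta$. Hence an adverse point with $(v,\alpha)\in\partial D$ has $\|v\|=2$.

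{\bf Step 2. At Adverse Points the Bids Locate the Market.}
Consider an adverse point, and let $\theta=\theta_\varepsilon(v,\alpha)$. The welfare ratio is $\sum_i\alpha_i\varphi_i=\sum_i\omega_i\varphi_i\ge2\delta$. By \eqref{eq:softmin} and \eqref{eq:phi}, $x_i(\theta)/\bar x_i(v)\in[\delta/2,2]$ for every $i$. Hence $x(\theta)\in O$, and $\sigma_ix_i(\theta)\ge\underline x_i:=q_i^0\exp(-3\ell)$ for $i<n$. Define $\psi:\Theta\to\R^n$ by
\[
\psi_i(\theta):=\frac1\ell\log\frac{\max\{\sigma_ix_i(\theta),\underline x_i\}}{q_i^0}\quad(i<n),\qquad
\psi_n(\theta):=\frac{2t_1(\theta)}{\max\{x_1(\theta),\underline x_1\}}-4 .
\]
Let $C$ be the constant of Lemma~\ref{lem:defect}(a) for $\underline x_1$ and the set of all $\bar x(v)$. Decrease $\varepsilon_0$ so that $2C\varepsilon_0\le1$. At every adverse point we then have
\begin{equation}\label{eq:locate}
\|\psi(\theta)-v\|\le1,\qquad P(\theta)=2+\psi_n(\theta)/2,\qquad e(\theta)\le C\varepsilon .
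\end{equation}

{\bf Step 3. A Degree Computation.}
The map $\theta_{\varepsilon_0}$ is a quotient map from the compact set $D$ onto its image, and $\psi\circ\theta_{\varepsilon_0}$ is continuous. Hence $\psi$ is continuous on the compact set $\theta_{\varepsilon_0}(D)$. By Tietze's theorem, some continuous $\hat\psi:\R^n\to\R^n$ agrees with $\psi$ there. Put $G(\theta,u):=(\hat\psi(\theta),u)$, so that $G\circ F_{\varepsilon_0}=(\psi(\theta_{\varepsilon_0}),\alpha-\omega)$.

Deform the first component linearly to $v$. A zero on $\partial D$ during this deformation would be adverse, so $\|v\|=2$, and \eqref{eq:locate} would give the first component norm at least one. Next deform $\omega$ linearly to $\bar\alpha$. A zero during this deformation has $v=0$ and $\alpha$ in the relative interior of $\Delta$, so it is not on $\partial D$. The final map is $(v,\alpha-\bar\alpha)$. Therefore $\deg(G\circ F_{\varepsilon_0},D,0)=1$. By \eqref{eq:product}, some bounded component $E$ of the complement of $F_{\varepsilon_0}(\partial D)$ satisfies
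\[
\deg(F_{\varepsilon_0},D,E)\ne0\qquad\text{and}\qquad\deg(G,E,0)\ne0 .
\]

{\bf Step 4. An Open Set of Competitive Profiles.}
The set $\Omega:=\{\theta\in\R^n:(\theta,0)\in E,\ \|\hat\psi(\theta)\|<1\}$ is open. Fix $\theta\in\Omega$. Since the first degree is nonzero, $(\theta,0)\in F_{\varepsilon_0}(D)$. Thus $\theta$ is the equilibrium at an adverse point, and $\psi(\theta)=\hat\psi(\theta)$.

For no $\varepsilon\in(0,\varepsilon_0]$ does $(\theta,0)$ belong to $F_\varepsilon(\partial D)$. Indeed, a preimage would be adverse with $\|v\|=2$, and \eqref{eq:locate} would give $\|\psi(\theta)\|\ge1$. By homotopy invariance, $\deg(F_\varepsilon,D,(\theta,0))\neq0$ for every such $\varepsilon$. So $\theta$ is the equilibrium at an adverse point for arbitrarily small $\varepsilon$, and \eqref{eq:locate} yields $e(\theta)=0$. By Lemma~\ref{lem:defect}(b), $P$ takes countably many values on $\Omega$.

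On the other hand, $\deg(G,E,(v,0))\ne0$ for all $v$ close enough to zero. For each such $v$ there is $\theta\in\Omega$ with $\psi(\theta)=v$, and hence $P(\theta)=2+v_n/2$. So $P(\Omega)$ contains an interval, a contradiction. \hfill$\square$

\section{Proof of Lemma \ref{lem:forest}.}

Repeatedly pick a net seller and a net buyer whose quantities in $x^*$ are not yet exhausted, and let them trade until one of the two is exhausted. This process ends with $x^*$. It creates no cycle, because the earliest trade on a cycle would exhaust a trader who takes part in a later one.

After some trades are cancelled, trader $i$ has the quantity $x_i=(1-\beta_i)x_i^*$, where $\beta_i\in[0,1]$ is the cancelled share of her volume (zero if $x_i^*=0$). This allocation is feasible, and $\mathbb E\beta_i\le\beta$. The function $V_i(z)-p^*z$ is concave, vanishes at zero, and equals $B_i(p^*)\ge0$ at $x_i^*$. Therefore
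\[
W(x)=\sum_i\big(V_i(x_i)-p^*x_i\big)\ge\sum_i(1-\beta_i)B_i(p^*).
\]
Taking expectations completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:lottery}.}

{\bf Step 1. The Equilibria of $\Gamma_k$.}
Fix $i\ne k$ and $\theta^{-i}$. If $x_i$ is below its upper limit in \eqref{eq:setter}, then $\nu\ge\theta_i-1$. So for large $\theta_i$, either $i$ is at her upper limit or all traders other than $i$ and $k$ are at their lower limits. In both cases $x_i$ is as large as $\X_k$ permits. The same argument applies to very negative $\theta_i$. By continuity, trader $i$ can obtain, at the price $\theta_k$, every quantity that she receives in some allocation of $\X_k$. These quantities include zero, so every equilibrium is viable. Moreover, at an equilibrium with allocation $x$,
\[
V_i(x_i)-\theta_kx_i\ge V_i(y_i)-\theta_ky_i\qquad\text{for all }y\in\X_k\text{ and all }i.
\]
Summing over $i$ shows that $x$ maximizes $W$ on $\X_k$.

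Conversely, take a competitive equilibrium of the market without $k$. If $k$ bids its price and the others bid their quantities, nobody gains by deviating. So an equilibrium exists.

{\bf Step 2. Stability.}
On $\Q$ the valuations are strictly concave. Hence the maximizer of $W$ on $\X_k$ is unique and continuous in the parameters. It remains to choose a price continuously. The total net demand of the traders other than $k$ is nonincreasing in the price and jointly continuous in the price and the parameters. Its zeros form a nonempty closed interval $I$, and the correspondence $I$ has a closed graph.

It is also lower hemicontinuous. If $I$ is a point, net demand changes sign there, so nearby markets have a nearby zero. If $I$ has an interior, each trader's demand is constant on it. Each demand is a strictly decreasing affine function clipped to $X_i$. At an interior price of $I$, every trader is therefore strictly constrained by a limit, and this remains true in nearby markets. Consequently the point of $I$ nearest to zero is a continuous choice of price.

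{\bf Step 3. The Ratios.}
Cancelling all trades of $k$ in Lemma~\ref{lem:forest} gives an allocation in $\X_k$. Each trade is cancelled with probability $2/n$ in case (a). In case (b) each trade has one party on each side, so it is cancelled with probability at most $1/K$. Step 1 and Lemma~\ref{lem:forest} give both guarantees.

Finally, a lottery over $K$ stable mechanisms draws one of them with probability at least $1/K$. By Theorem~\ref{thm:stable}, for every $\delta>0$ that mechanism has an equilibrium with welfare below $\delta W^*$ in some market of $\Q$. The other mechanisms yield at most $W^*$ there. So the lottery guarantees at most $1-1/K$. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}.}\label{app:upper}

We use cell decomposition and the following facts about definable sets \citep[Chapters 3 and 4]{vdD}. Definable maps do not increase dimension, and the dimension of a finite union is the largest of the dimensions. A subset of $\R^m$ has dimension $m$ exactly when it has nonempty interior. For nonempty $A$, $\dim(\mathrm{cl}\,A\setminus A)<\dim A$. A countable definable subset of $\R$ is finite. If $Z\subseteq\R\times\R^m$ has dimension at most $m$, then only finitely many fibers $Z_p:=\{q:(p,q)\in Z\}$ have dimension $m$.

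Fix $\delta\in(0,1)$. It suffices to prove the bound with $2\delta$ in place of $\delta$.

{\bf Step 1. The Limiting Outcomes Form a Small Set.}
Consider one of the mechanisms. For $\theta$ with $x(\theta)\in O$, put $q(\theta):=(\sigma_ix_i(\theta))_{i<n}$. The functions $P$, $q$ and $e$ are definable. Define
\[
H:=\{(P(\theta),q(\theta),e(\theta)):x(\theta)\in O\},\qquad Z:=\{(p,q):(p,q,0)\in\mathrm{cl}\,H\}.
\]
Since $\Theta\subseteq\R^n$, we have $\dim H\le n$. We claim that $\dim Z\le n-1$.

A point of $Z\times\{0\}$ either lies in $\mathrm{cl}\,H\setminus H$, which has dimension at most $n-1$, or is the image of a point of $\Theta^0:=\{\theta:x(\theta)\in O,\ e(\theta)=0\}$. The points of $\Theta^0$ that are not in its interior in $\R^n$ form a set of dimension at most $n-1$, and the same bound holds for their image. On the interior of $\Theta^0$, Lemma~\ref{lem:defect}(b) shows that $P$ takes countably many values, and hence finitely many. The image of the interior thus lies in finitely many sets $\{p\}\times\R^{n-1}\times\{0\}$. This proves the claim.

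We can therefore choose $p\in[1,3]$ such that $\dim Z_p\le n-2$ for every mechanism in the collection. The union $A\subset\R^{n-1}$ of these fibers is definable and has empty interior.

{\bf Step 2. A Box of Allocations That Is Missed.}
Take a cell decomposition of $\R^{n-1}$ that partitions $A$ and each coordinate hyperplane. Its projection to the first $j$ coordinates partitions $\{q_j=0\}$. Starting from $j=1$, select at each level the band immediately above $q_j=0$ over the cell selected before. This gives a cell
\[
\{q:\ 0<q_1<f_1,\quad 0<q_j<f_j(q_1,\dots,q_{j-1})\ \text{ for }2\le j\le n-1\},
\]
where each $f_j$ is continuous and positive, or identically $+\infty$. The cell is open, so it is not contained in $A$. It is therefore disjoint from $A$.

A positive continuous function has a positive minimum on a compact set. We can thus choose $\bar q_1,\bar q_2,\dots,\bar q_{n-1}>0$ in turn, each small enough, so that the box
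\[
Q:=\prod_{i<n}[\delta\bar q_i/2,\ 2\bar q_i]
\]
lies in the cell and all its points satisfy the hypothesis of \eqref{eq:chi}. Then $\chi(Q)\subset O$. For each mechanism, the compact set $\{p\}\times Q\times\{0\}$ is disjoint from $\mathrm{cl}\,H$, and so lies at a positive distance from $H$.

{\bf Step 3. The Market.}
Take the market \eqref{eq:quad} with price $p$, allocation $\bar x=\chi(\bar q)$ and weights $w=(\varepsilon,\dots,\varepsilon,\delta\varepsilon)$. It belongs to $\Q$ for small $\varepsilon$, and $W^*=(n-1+\delta)\varepsilon$.

Suppose that one of the mechanisms has a $\gamma$-viable equilibrium $\theta$ with welfare at least $(n-2+2\delta)\varepsilon$. Since $\varphi\le1$, this forces $\varphi(x_i(\theta)/\bar x_i)\ge\delta$ for every $i<n$. By \eqref{eq:phi}, $x(\theta)\in\chi(Q)\subset O$ and $x_1(\theta)\ge\delta\bar q_1/2$. By Lemma~\ref{lem:defect}(a), the point $(P(\theta),q(\theta),e(\theta))\in H$ is within distance $CW^*$ of $\{p\}\times Q\times\{0\}$, where $C$ does not depend on $\varepsilon$. For small $\varepsilon$ this contradicts Step 2. Hence every $\gamma$-viable equilibrium has welfare less than $(n-2+2\delta)\varepsilon\le(\rho_n+2\delta)W^*$. \hfill$\square$

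\section{Proof of Theorem \ref{thm:lower}.}

Write $\rho:=\rho_n\ge2/3$. Fix $0<\delta\le1/(18n)$ and put $\eta:=(n+16)\delta<1/3$. We define the mechanism, bound the welfare at all its equilibria, and then construct an equilibrium.

{\bf Step 1. The Mechanism.}
A \emph{plan} consists of:
\begin{itemize}
\item four distinct traders $g,h,a,b$, and a trader $m$ who may be one of them;
\item an $n\times(n-2)$ matrix $\Lambda$ with entries in $\{-1,0,1\}$, whose columns are indexed by the traders other than $g$ and $h$;
\item vectors $\lambda,\mu\in(\delta\mathbb Z\cap[0,2])^n$ with $\sum_i\lambda_i\le1-\rho+\eta$ and $\sum_i\mu_i\ge\rho-\eta$.
\end{itemize}
There are finitely many plans. Trader $i$ sends one of four kinds of message:
\begin{itemize}
\item a \emph{proposal}, which is a plan and a number $y_i\in\R$, with $y_i>0$ if the plan casts her as $h$ or $b$;
\item a \emph{null proposal}, which is a number $y\in\R$;
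\item an \emph{order} $z\in X_i$;
\item an \emph{exit} with a claim $y\ge0$.
\end{itemize}
The messages form a finite disjoint union of intervals. They are thus in semialgebraic bijection with a subset $\Theta_i$ of $\R$.

A list of the messages of all traders, or of all but one, is \emph{coherent} in two cases. Either all its messages are the same null proposal, or all are proposals of the same plan and each of the inequalities
\begin{equation}\label{eq:coherent}
|y_a-y_g|\le\delta y_b,\qquad |y_b-y_h|\le2\delta y_h
\end{equation}
holds whenever all its variables appear in the list. The first inequality is tested in $\theta^{-h}$ and the second in $\theta^{-g}$. Hence $\theta$ is coherent if and only if every $\theta^{-i}$ is.

A coherent $\theta^{-i}$ determines a price $p_i$ and a scale $f_i$ for trader $i$. Under a plan,
\[
p_i:=y_g\ \ (i\ne g),\qquad p_g:=y_a,\qquad f_i:=y_h\ \ (i\ne h),\qquad f_h:=y_b .
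\]
Under a null proposal $y$, put $p_i:=y$ and $f_i=\lambda_i=\mu_i:=0$. The outcome is given by three rules, in which traders are numbered cyclically.
\begin{enumerate}
\item[(R1)] Suppose $\theta$ is coherent and proposes a plan. Put
\[
\xi_a:=\frac{y_a-y_g}{\delta y_b},\qquad \xi_b:=\frac{y_b-y_h}{\delta y_h},\qquad \xi_i:=y_i\ \ (i\notin\{g,h,a,b\}).
\]
If $\Lambda\xi\in\X$, then $x=\Lambda\xi$ and $t_i=p_ix_i+\tau_if_i$, where $\tau_i:=8\delta1_{i=m}-2\delta1_{i=g}$.
\item[(R2)] Suppose $\theta^{-i}$ is coherent and trader $i$ sends an order or an exit. If she orders $z$, she receives $z$ and pays $p_iz+\lambda_if_i$ to trader $i+1$. The others absorb $-z$ in proportion to their limits in that direction, which is feasible by Assumption 1. If she exits, there is no trade and trader $i+1$ pays her $\mu_if_i$.
\item[(R3)] In all other cases there is no trade, and each exiting trader $i$ receives her claim from trader $i+1$.
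\end{enumerate}
The mechanism is semialgebraic and always feasible. For a coherent profile, let $f:=y_h$ under a plan and $f:=0$ under a null proposal. Under a plan, \eqref{eq:coherent} gives
\begin{equation}\label{eq:close}
\tfrac12f\le(1-2\delta)f\le f_i\le(1+2\delta)f\le\tfrac32 f,\qquad |y_a-y_g|\le2\delta f .
\end{equation}
Rules (R2) and (R3) balance the budget. Under (R1),
\[
\sum_it_i=(y_a-y_g)x_g+8\delta f_m-2\delta f\ge-2\delta f+4\delta f-2\delta f=0 .
\]
So there is never a deficit. An exit gives trader $i$ no trade. Her payoff from it is $\mu_if_i\ge0$ if $\theta^{-i}$ is coherent. Otherwise (R3) applies, and a large claim makes her payoff as large as she likes. In particular, every Nash equilibrium is viable.

{\bf Step 2. Every Equilibrium Is Nearly Optimal.}
Consider a finitely supported coarse correlated equilibrium, that is, a distribution on finitely many profiles under which no trader gains in expectation by switching to a fixed message. A pure Nash equilibrium is a special case. Each $\theta^{-i}$ is coherent with probability one, since otherwise an exit with a large claim would be profitable. Hence $\theta$ is coherent with probability one.

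Let $\Pi$ be the total expected payoff. As in the smoothness method of \citet{Rough}, we add up deviation inequalities. The deviations to an exit give
\[
\Pi\ge\mathbb E\sum_i\mu_if_i\ge(1-2\delta)(\rho-\eta)\,\mathbb Ef .
\]
Let $x^*$ be an optimal allocation. The sum $\sum_ip_ix_i^*$ equals $(y_a-y_g)x_g^*$ under a plan and zero under a null proposal. So the deviations to the orders $x_i^*$ give
\[
\Pi\ge W^*-\mathbb E\sum_i(p_ix_i^*+\lambda_if_i)\ge W^*-\big[2\delta+(1+2\delta)(1-\rho+\eta)\big]\mathbb Ef .
\]
Eliminating $\mathbb Ef$, we obtain
\[
W^*\le\Pi\left(1+\frac{2\delta+(1+2\delta)(1-\rho+\eta)}{(1-2\delta)(\rho-\eta)}\right).
\]
The factor in parentheses does not depend on the market and tends to $1/\rho$ as $\delta\to0$. Since there is no deficit, expected welfare is at least $\Pi$. For small $\delta$ it is therefore at least $(\rho-\varepsilon)W^*$.

It remains to show that a pure Nash equilibrium exists. Let $(p^*,x^*)$ be a competitive equilibrium. If $W^*=0$, let everyone send the null proposal $p^*$. All payoffs are zero, an order yields at most $B_i(p^*)=0$, and every other deviation yields zero. Assume from now on that $W^*>0$.

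{\bf Step 3. Splitting the Market.}
We claim that there are a set $S$ of traders, traders $g\in S$ and $h\notin S$, and $x^\circ\in\X$ with the following properties:
\[
\sum_{i\in S}x_i^\circ=0,\qquad W(x^\circ)\ge\rho W^*,\qquad x_i^\circ=x_i^*\ \ (i\ne g,h),
\]
and $x_i^\circ$ lies between $0$ and $x_i^*$ for $i=g,h$. If the forest of Lemma~\ref{lem:forest} is disconnected, let $S$ be a component, take $x^\circ=x^*$, and choose any $g\in S$ and $h\notin S$. Otherwise the forest is a tree with $n-1$ trades. Applying the lemma to one uniformly drawn trade shows that some trade can be cancelled while keeping welfare $\rho W^*$. Let $g$ and $h$ be its parties and $x^\circ$ the remaining allocation, and let $S$ be the component of $g$ after the cancellation. This proves the claim.

Exchanging the two parts if necessary, assume $|S|\ge n/2$. We now choose $a$, $b$ and the linear map $x=\Lambda\xi$.
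\begin{itemize}
\item If the complement of $S$ has at least two members, choose $b\in S\setminus\{g\}$ and $a\notin S\cup\{h\}$. Put $x_i=\xi_i$ for $i\ne g,h$, and
\[
x_g=-\sum_{i\in S\setminus\{g\}}\xi_i,\qquad x_h=-\sum_{i\notin S\cup\{h\}}\xi_i .
\]
Then $\xi_i^\circ:=x_i^\circ$ gives $\Lambda\xi^\circ=x^\circ$.
\item If the complement of $S$ is $\{h\}$, then $x_h^\circ=0$. Since $n\ge4$, we can choose distinct $a,b\in S\setminus\{g\}$. Put $x_i=\xi_i$ for $i\notin\{g,h,b\}$, and
\[
x_b=\xi_b-\xi_a,\qquad x_g=-\sum_{i\notin\{g,h,a\}}\xi_i,\qquad x_h=0 .
\]
Then $\xi_b^\circ:=x_a^\circ+x_b^\circ$ and $\xi_i^\circ:=x_i^\circ$ for $i\neq b$ give $\Lambda\xi^\circ=x^\circ$.
\end{itemize}
In both cases $|\xi_a^\circ|\le1$ and $|\xi_b^\circ|\le2$. Moreover,
\begin{equation}\label{eq:indep}
x_g\text{ does not depend on }\xi_a,\qquad x_h\text{ does not depend on }\xi_b .
\end{equation}

{\bf Step 4. The Equilibrium Plan.}
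Put $f:=W^*$ and
\[
y_g:=p^*,\qquad y_h:=f,\qquad y_b:=(1+\delta\xi_b^\circ)f,\qquad y_a:=p^*+\delta\xi_a^\circ y_b ,
\]
with $y_i:=\xi_i^\circ$ for the other traders. These numbers satisfy \eqref{eq:coherent}, and (R1) turns them into the allocation $x^\circ$.

Let $s_i:=V_i(x_i^\circ)-p^*x_i^\circ$. Then $0\le s_i\le B_i(p^*)$ and $\sum_is_i\ge\rho f$. Choose $m$ to maximize $s_i$, so that $s_m\ge\rho f/n\ge12\delta f$. By \eqref{eq:close}, the payoffs under (R1) satisfy
\[
\pi_i=s_i-(p_i-p^*)x_i^\circ-\tau_if_i\ \ge\ s_i-12\delta f\,1_{i=m}\ \ge\ 0 .
\]
They do not depend on $\lambda$ or $\mu$, and their sum is at most $f$.

Let $\mu_i$ be $\pi_i/f_i$ rounded down to a multiple of $\delta$. Then $0\le\mu_i\le2$ and
\[
\sum_i\mu_i\ge\frac{\rho-12\delta}{1+2\delta}-n\delta\ge\rho-\eta .
\]
Let $\lambda_i$ be $(B_i(p_i)-\pi_i)^+/f_i$ rounded up to a multiple of $\delta$. Each $B_i$ is $1$-Lipschitz, so
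\[
(B_i(p_i)-\pi_i)^+\le B_i(p^*)-s_i+2\delta f\,1_{i=g}+12\delta f\,1_{i=m}.
\]
The right-hand sides sum to at most $(1-\rho+14\delta)f$. Since $1-\rho+14\delta\le1-2\delta$,
\[
\sum_i\lambda_i\le\frac{1-\rho+14\delta}{1-2\delta}+n\delta\le1-\rho+\eta<2 .
\]
Thus $(g,h,a,b,m,\Lambda,\lambda,\mu)$ is a plan.

{\bf Step 5. No Deviation Is Profitable.}
Let every trader propose this plan with the number above. An order gives trader $i$ at most $B_i(p_i)-\lambda_if_i\le\pi_i$. An exit gives her $\mu_if_i\le\pi_i$. Any other deviation that leads to (R3) gives her $0\le\pi_i$.

The remaining deviations keep the plan, change $y_i$, and lead to (R1). They leave $p_i$ and $f_i$ unchanged. A trader $i\ne g,h$ then buys some quantity in $X_i$ at the price $p^*$, and she already has the best such quantity, $x_i^*$. A change of $y_g$ alters only $\xi_a$, and a change of $y_h$ alters only $\xi_b$. By \eqref{eq:indep}, neither $g$ nor $h$ can change her own quantity or payment in this way. The profile is therefore a Nash equilibrium. \hfill$\square$

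\end{document}
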